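# Tracking Experts across Unknown Clusters: The Computational Price of a Shared Change Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies prediction with expert advice for $N$ tasks, each observed at $T$ dates. The benchmark divides the tasks into $G$ unknown clusters and lets each cluster follow its own sequence of experts with $s$ segments. For bounded $G$, the minimax regret is $\sqrt{NT(N+s)}$ up to logarithmic factors. Existing efficient algorithms for many experts charge every task for every change, and guarantee only $\sqrt{NT\cdot Ns}$. We propose a deterministic polynomial-time algorithm with regret $\sqrt{NT(N+s\sqrt N)}$, up to logarithmic factors, on arbitrary bounded losses. Under the bipartite planted clique conjecture, the price $\sqrt N$ per change point cannot be improved by a polynomial factor. When $G$ grows with $N$, we give a hierarchy of algorithms and matching conditional lower bounds for the regret exponent. The lower bound follows from the same conjecture unless $G$ and $s$ both grow as powers of $N$ strictly between $0$ and $1/2$. There it rests on a second hardness assumption, which we verify for low-degree polynomials.

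## 1 Introduction

Prediction with expert advice is a basic model of sequential decision making without distributional assumptions (Cesa-Bianchi and Lugosi, 2006). Its classical benchmark is a single expert, which is appropriate under two conditions: 1) the best expert does not change over time, and 2) it is the same for everyone on whose behalf predictions are made. Tracking algorithms remove the first condition (Herbster and Warmuth, 1998). Multitask algorithms remove the second (Abernethy et al., 2007; Koolen et al., 2012). In each case an efficient algorithm is minimax optimal up to logarithmic factors.

The two conditions often fail together. Consider a service that chooses a forecasting model every day for each of many users. Users with similar routines are well served by the same model, and when those routines change, the preferred model changes for all of them at once. The service knows neither the groups nor the dates of their changes.

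This paper asks whether an efficient learner can pay for such a change once, rather than once for each affected user. Exponential weights over all clusterings and all expert sequences does so, but takes exponential time. To our knowledge, when the number of experts is large, no efficient method was known to improve on the order of regret of treating the tasks separately, and no obstruction was known either.

The difficulty is that each unknown hides the other. A change that is too weak to be seen in one task becomes visible after pooling its cluster. The cluster, in turn, becomes visible only after accumulating evidence along the correct sequence of experts.

### 1.1 Contributions

1. **Methodologically**, we propose an algorithm that estimates neither the clusters nor the change points. It controls cross-task moments of the regret on disjoint time intervals. Polynomially many such moments suffice to bound the regret of every subset of tasks against every expert sequence on every time window (Theorem 1). The algorithm needs no knowledge of $G$ or $s$.

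2. **Statistically**, for bounded $G$ the algorithm improves the existing efficient guarantees by a factor of $\min(\sqrt s,N^{1/4})$. It is minimax optimal for $s\le\sqrt N$. Both statements hold up to logarithmic factors (Corollary 1 and Proposition 1).

3. **Computationally**, we determine the best regret exponent attainable in polynomial time, conditionally on average-case hardness (Theorem 2). For bounded $G$, for $s\ge\sqrt N$ and for $G\ge\sqrt N$, only the bipartite planted clique conjecture is needed. In the last case, no efficient learner gains a polynomial factor over separate tracking.

### 1.2 Related work

Earlier algorithms fall into three groups, according to the variation that their benchmark allows.

1. **Variation over time.** Herbster and Warmuth (1998) compete with switching sequences in one task. Bousquet and Warmuth (2002), Zheng et al. (2019) and Robinson and Herbster (2021) lower the cost of returning to an earlier expert. Assos et al. (2026) study that question in online convex optimisation.

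2. **Variation over tasks.** Abernethy et al. (2007) introduced the benchmark in which tasks share a few fixed experts, which is our case $s=1$. Koolen et al. (2012) gave an efficient algorithm for it. Treating each switching sequence as one expert extends their algorithm to our problem, in time exponential in $s$.

3. **Variation over both.** The closest work is that of Herbster et al. (2020), whose protocol we use. Their bound for finite classes depends on the number of switches summed over tasks. In our problem this number can be $N(s-1)$, which gives regret of order $N\sqrt{Ts}$. Semidefinite methods for online matrix prediction and local learning can exploit shared structure (Hazan et al., 2012; Christiano, 2014). Their regret grows polynomially with the number of labels, here the number of experts. Awasthi et al. (2015) used planted clique to show that polynomial growth is necessary for general local learning.

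Several of our tools come from elsewhere. Choosing predictions so that prescribed tests are passed is the idea of defensive forecasting (Vovk et al., 2005; see also Lee et al., 2022). The device that permits negative stakes on experts is due to Orabona and Pál (2016). Dyadic covering is used as in Daniely et al. (2015).

Entrywise control of moment tensors is a standard certificate in robust and list-decodable sparse estimation (Balakrishnan et al., 2017; Diakonikolas et al., 2022). The latter paper exhibits an offline trade-off between sample size and moment order that is analogous to ours. Our lower bounds use Gaussian cloning and rotations in the manner of Brennan et al. (2018) and Brennan and Bresler (2020), and the moment-matching construction of Diakonikolas et al. (2017, 2018).

### 1.3 Organisation of the paper

Section 2 defines the problem. Section 3 describes the algorithm, and Section 4 states the upper and lower bounds. The Appendix contains the hardness assumptions and all proofs.

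## 2 Preliminaries: multitask prediction and shared change points

### 2.1 Protocol, paths and regret

***Protocol.*** There are $N$ tasks, $T$ dates and $n\ge2$ experts. Write $[k]=\{1,\dots,k\}$. Each pair $(i,t)\in[N]\times[T]$ is one round. The dates of each task are played in increasing order, and an adversary may interleave the tasks arbitrarily.

In round $(i,t)$ the learner is told $i$ and chooses a probability vector $w_{i,t}$ on $[n]$. It then observes $\ell_{i,t}\in[0,1]^n$ and loses $\langle w_{i,t},\ell_{i,t}\rangle$. Its instantaneous regret to expert $j$ is
$$r_{i,t}(j)=\langle w_{i,t},\ell_{i,t}\rangle-\ell_{i,t}(j).$$
Feedback after every round matters. If all tasks at a date had to be predicted simultaneously, $N$ identical tasks would force $N$ times the single-task regret.

***Paths.*** An *$s$-path* on an interval $W\subseteq[T]$ is a map $\pi:W\to[n]$ with at most $s$ constant pieces. The regret of task $i$ to this path is $R_i(\pi)=\sum_{t\in W}r_{i,t}(\pi(t))$.

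### 2.2 Clustered benchmarks

The regret against $G$ clusters with $s$ segments each is
$$\mathrm{Reg}(G,s)=\max_{z:[N]\to[G]}\ \max_{\pi_1,\dots,\pi_G}\ \sum_{i=1}^N R_i(\pi_{z(i)}),$$
where each $\pi_g$ is an $s$-path on $[T]$. Clusters may have different sizes and may change at different dates. The benchmark is selected in hindsight, and nothing is assumed about the losses.

More generally, a *rectangle* is a set $C\times W$, where $C\subseteq[N]$ is arbitrary and $W$ is an interval. A benchmark whose clusters merge or split is a partition of $[N]\times[T]$ into rectangles, with one path on each.

## 3 Tracking by moment control

### 3.1 Motivation and limitations of existing algorithms

Take $G=2$ and $s=\sqrt N$, and ignore logarithmic factors. Tracking each task separately guarantees regret $N^{5/4}\sqrt T$, although $N\sqrt T$ is possible. Tracking one sequence for all tasks gives no useful guarantee, because the clusters may prefer opposite experts. Estimating the clusters first is also problematic: adversarial losses need not determine a clustering, and the best one can change until the final rounds.

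### 3.2 The main idea: controlling cross-task moments

If some subset of tasks has large regret to a path $\pi$, then $\sum_iR_i(\pi)_+^2$ is large, where $x_+=\max(x,0)$. Bounding this sum for every $\pi$ therefore handles every clustering.

Split $R_i(\pi)$ into the contributions of the segments, and expand its square. The diagonal terms should be of total order $NT$. Each off-diagonal term sums, over tasks, the product of the regrets on two disjoint intervals. When the later interval is played, the earlier factor is already known. The learner can thus treat this term like a martingale and keep it of order $\sqrt N$, rather than $N$, after normalisation. Although there are exponentially many paths, there are only polynomially many such terms.

One obstacle remains. The learner cannot prevent large *negative* regret to poor experts, and a product of two negative regrets is positive. We therefore work with surrogate regrets that dominate the true ones and can be controlled from both sides. Replacing the square by the power $2q$ gives a hierarchy that helps when there are many clusters.

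### 3.3 The detailed algorithm

***Atoms and chains.*** An *atom* $e=(I,j)$ consists of an expert $j$ and a dyadic interval $I=\{a2^h+1,\dots,(a+1)2^h\}\subseteq[T]$, for integers $a,h\ge0$. Put $|e|=|I|$. There are fewer than $2nT$ atoms. Write $e\prec e'$ if the interval of $e$ ends before that of $e'$ begins. For an integer $q\ge1$, a *chain* is a sequence $e_1\prec\dots\prec e_{2q}$.

The algorithm produces surrogate regrets $\tilde r_{i,t}\in[-1,1]^n$. For $e=(I,j)$, define
$$h_i(e)=|e|^{-1/2}\sum_{t\in I}\tilde r_{i,t}(j).$$

***Monitors.*** Let $\mathcal A$ contain one monitor for each task–atom pair and one for each chain. Set
$$\Lambda=\sqrt{2\log(2|\mathcal A|)},\qquad\text{where }|\mathcal A|\le 2nNT+(2nT)^{2q}.$$
Each monitor $\alpha$ has an expert $j(\alpha)$ and, in every round, a coefficient $c^\alpha$. Below, $\mathrm{clip}$ denotes projection onto $[-1,1]$.

- For the pair $(i,e)$ with $e=(I,j)$, set $j(\alpha)=j$. The coefficient is $|e|^{-1/2}$ in the rounds $(i,t)$ with $t\in I$, and zero otherwise.
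- For a chain with last atom $e_{2q}=(I,j)$, set $j(\alpha)=j$. In every round $(i,t)$ with $t\in I$ the coefficient is
$$c^\alpha=\frac1{\sqrt{N|e_{2q}|}}\prod_{k=1}^{2q-1}\mathrm{clip}\{h_i(e_k)/\Lambda\},$$
and otherwise it is zero.

Each coefficient is known before its round is played. The squared coefficients of any one monitor sum to at most one.

***Procedure.***

- **Input.** $N,T,n$ and $q$. Set $M^\alpha=V^\alpha=0$ for every monitor, and repeat the following steps in each round.
- **Step 1: Stakes.** For each expert $j$, compute
$$b(j)=\sum_{\alpha:\,j(\alpha)=j}e^{-\Lambda^2V^\alpha/2}\sinh(\Lambda M^\alpha)\tanh(\Lambda c^\alpha).$$
- **Step 2: Prediction.** Play $w(j)\propto b(j)_+$. If no stake is positive, play the uniform vector.
- **Step 3: Surrogate regrets.** Set $\tilde r(j)=r(j)$ if $b(j)>0$, and $\tilde r(j)=r(j)_+$ otherwise.
- **Step 4: Updating.** Add $c^\alpha\tilde r(j(\alpha))$ to $M^\alpha$, and $(c^\alpha)^2$ to $V^\alpha$.

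A round takes $O(q|\mathcal A|)$ operations, which is polynomial for fixed $q$.

## 4 Theory

We first bound the regret of the proposed algorithm and compare it with the minimax rate. We then ask whether another efficient algorithm could do better.

### 4.1 Regret analysis

Table 1 summarises the comparison. For bounded $G$, the proposed algorithm accommodates $\sqrt N$ change points at the order of regret already needed with none.

**Table 1.** Regret bounds in the form $N\sqrt{T\kappa}$, omitting logarithmic factors and constants that depend on $q$.

| Algorithm | $\kappa$ | Time |
|---|---|---|
| Separate tracking; Herbster et al. (2020) | $s$ | polynomial |
| Proposed, $q=1$ | $G+Gs/\sqrt N$ | polynomial |
| Proposed, fixed $q$ | $G^{1/q}+s(G/\sqrt N)^{1/q}$ | polynomial |
| Exponential weights (minimax rate) | $1+Gs/N$ | exponential |

The bounds for the proposed algorithm come from a single inequality that makes no reference to clusters. Note that $\Lambda^2=O\{q\log(2nNT)\}$.

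**Theorem 1.** *For all losses and all interleavings of the tasks, the proposed algorithm satisfies*
$$\sum_{i=1}^NR_i(\pi)_+^{2q}\le(\Lambda^2|W|)^q\Big\{(4q)^{2q}N+2(49s)^q\sqrt N\Big\},$$
*simultaneously for every interval $W$, every $s\ge1$ and every $s$-path $\pi$ on $W$.*

**Corollary 1.** *Simultaneously for all $G$ and $s$,*
$$\mathrm{Reg}(G,s)\le\Lambda N\sqrt T\Big\{4q\,G^{1/(2q)}+10\sqrt s\,\big(G/\sqrt N\big)^{1/(2q)}\Big\}.$$
*For $q=1$, the regret against any partition into $J$ rectangles, whose paths have $S$ pieces in total, is at most $\Lambda\sqrt{NT(16JN+98S\sqrt N)}$.*

The next result follows from standard arguments and gives the rate without computational constraints.

**Proposition 1.** *For $2\le G\le N$ and $s\le T$, the minimax value of $\mathbb E\,\mathrm{Reg}(G,s)$ lies between*
$$\tfrac18\sqrt{NT(N+Gs)}\qquad\text{and}\qquad\sqrt{\tfrac12NT\{N\log G+Gs\log(nT)\}}.$$

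### 4.2 Computational lower bounds

Let $N\to\infty$ with
$$G=\max(2,\lceil N^\gamma\rceil),\qquad s=\lceil N^\sigma\rceil,\qquad T=\lceil N^\delta\rceil,\qquad n=\lceil N^\nu\rceil,\tag{1}$$
where $0\le\gamma<1$, $0\le\sigma\le\delta$ and $\nu>2\gamma+\sigma$. The last condition places us in the regime of many experts.

Call an exponent $\zeta$ *attainable* if some polynomial-time learner, possibly randomised, has
$$\mathbb E\,\mathrm{Reg}(G,s)\le N\sqrt{TN^{\zeta}}$$
on every fixed loss array, for all large $N$. Without the time restriction, Proposition 1 shows that the critical exponent is $(\gamma+\sigma-1)_+$. With it, the critical exponent will be
$$\xi=\inf_{q\in\{1,2,\dots\}}\Big\{\frac\gamma q+\Big(\sigma-\frac1{2q}\Big)_+\Big\}.\tag{2}$$

Table 2 evaluates (2) and records what each lower bound requires. Assumption 1 is the bipartite planted clique conjecture, with sides of possibly different sizes. Assumption 2 concerns the detection of sparse directions along which the data match the first few Gaussian moments. Both are stated in Section A.2.

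**Table 2.** The polynomial-time exponent. In the last row, $q_*=\lceil1/(2\sigma)\rceil\ge2$.

| Regime | $\xi$ | Lower bound requires |
|---|---|---|
| $\sigma=0$, or $\gamma=0$ and $\sigma\le1/2$ | $0$ | no assumption |
| $\gamma<1/2$ and $\sigma\ge1/2$ | $\sigma+\gamma-1/2$ | Assumption 1 |
| $\gamma\ge1/2$ | $\sigma$ | Assumption 1 |
| $0<\gamma<1/2$ and $0<\sigma<1/2$ | $\min\{\gamma/(q_*-1),\ \sigma-(1/2-\gamma)/q_*\}$ | Assumption 2 |

**Theorem 2.** *Consider the scaling (1).*

*(a) Every $\zeta>\xi$ is attainable, and no $\zeta<0$ is attainable.*

*(b) Under Assumption 1, no $\zeta<\sigma+\min(\gamma-1/2,0)$ is attainable.*

*(c) If $0<\gamma,\sigma<1/2$, then under Assumption 2 no $\zeta<\xi$ is attainable.*

*Thus, under the assumption listed in Table 2, $\xi$ is the infimum of the attainable exponents.*

Whenever $\xi>0$, it strictly exceeds the statistical exponent. Under these assumptions, the first row of Table 2 is therefore exactly the regime without a polynomial gap.

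Finally, we comment on the assumptions. Assumption 1 is an established conjecture. We have no reduction from it to Assumption 2, so the evidence for part (c) is weaker. The following unconditional result supports Assumption 2 in the sense of the low-degree method (Kunisky et al., 2019).

**Proposition 2.** *Let $\mathbb Q$ and $\mathbb P_\beta$ be the null and planted laws in Assumption 2, and let $D=\lfloor N^{(\xi-\beta)/2}\rfloor$. Uniformly over polynomials $f$ of degree at most $D$,*
$$|\mathbb E_{\mathbb P_\beta}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

## Appendix A: Notation, conditions and proofs

### A.1 Notation

We write $c,C$ for positive constants that may depend on the exponents in (1) and may change between lines. As usual in average-case reductions, elementary real operations and Gaussian draws have unit cost, and algorithms are given the size parameters. A test *distinguishes* a planted law from a null law if its power minus its size has a positive lower limit.

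Let $\varphi$ be the standard normal density. Let $\mathrm{He}_k$ be the Hermite polynomials, so that $\mathrm{He}_k/\sqrt{k!}$ are orthonormal under $\varphi$ and $\int \mathrm{He}_k(y)\varphi(y-x)\,dy=x^k$.

For an array $X\in\mathbb R^{N\times s\times n}$, define
$$\mathrm{val}(X)=\max_{z:[N]\to[G]}\ \max_{j:[G]\times[s]\to[n]}\ \sum_{i=1}^N\sum_{u=1}^sX_{i,u,j(z(i),u)}.$$
Let $\mathbb Q$ be the law under which the entries are independent standard normals.

Put $m=\lfloor n/G\rfloor$, and label $Gm$ of the experts by pairs $(g,p)\in[G]\times[m]$. In both constructions below, any remaining experts receive independent standard normal entries. By (1), $Gs/m\to0$.

### A.2 Hardness assumptions

The first assumption is the bipartite planted clique conjecture (see Brennan and Bresler, 2020), which we need only with polynomial slack.

**Assumption 1 (Bipartite planted clique).** Suppose that $\log N'/\log N$ is bounded away from zero and infinity. Suppose also that $k\le N^{1/2-\epsilon}$ and $k'\le (N')^{1/2-\epsilon}$ for some fixed $\epsilon>0$. Under the null, $B$ is uniform on $\{-1,1\}^{N\times N'}$. Under the planted law, a uniformly chosen $k\times k'$ submatrix of $B$ is then set to $+1$. No randomised polynomial-time test distinguishes the two laws.

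For the second assumption, let $0<\gamma,\sigma<1/2$ and $q=q_*$. Then $0<\xi<\sigma$. Fix $0<\beta<\xi$, and put $x=N^{\beta/2}$.

Let $\psi$ vanish outside $[-1,1]$, and on that interval let it be the even polynomial of degree at most $2q-2$ satisfying
$$\int\psi=0,\qquad\int\psi\,\mathrm{He}_k=x^k/G\quad(k=2,4,\dots,2q-2).$$
This linear system is invertible, because a solution of the homogeneous system is orthogonal to itself on $[-1,1]$. Its matrix depends only on $q$. Hence $\sup|\psi|\le Cx^{2q-2}/G$, which tends to zero since $\beta<\gamma/(q-1)$. For large $N$, therefore,
$$A(y)=\Big(1-\frac1G\Big)\varphi(y)+\frac{\varphi(y-x)+\varphi(y+x)}{2G}-\psi(y)\tag{3}$$
is an even probability density. Its first $2q-1$ moments agree with those of $\varphi$.

The law $\mathbb P_\beta$ is defined as follows. For each $(g,u)\in[G]\times[s]$, independently choose $p(g,u)$ uniformly from $[m]$. Let $v_g\in\mathbb R^{s\times m}$ be the unit vector with entries $s^{-1/2}$ at the positions $(u,p(g,u))$. Given these vectors, the slices $X_{i,\cdot,(g,\cdot)}$ are independent over $(i,g)$. Each has a component with density $A$ along $v_g$, and an independent standard normal component orthogonal to $v_g$.

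**Assumption 2 (Sparse hidden directions).** For every fixed $0<\beta<\xi$, no randomised polynomial-time test distinguishes $\mathbb P_\beta$ from $\mathbb Q$.

### A.3 Auxiliary lemmas

**Lemma A.1 (Moment control).** *The algorithm ensures that $|h_i(e)|\le\Lambda$ for every task and atom. For every chain, it ensures that*
$$\Big|\sum_{i=1}^N\prod_{k=1}^{2q}h_i(e_k)\Big|\le\Lambda^{2q}\sqrt N.$$

*Proof.* In every round, $\langle w,r\rangle=0$, so the experts with positive stakes contribute zero to $\langle b,\tilde r\rangle$. Every other expert has $b(j)\le0$ and $\tilde r(j)\ge0$. Thus $\langle b,\tilde r\rangle\le0$.

For real $M,c$ and $y\in[-1,1]$, convexity in $y$ gives
$$\cosh\{\Lambda(M+cy)\}\le\cosh(\Lambda c)\{\cosh(\Lambda M)+y\sinh(\Lambda M)\tanh(\Lambda c)\}.$$
The last factor is positive, and $\cosh(\Lambda c)\le e^{\Lambda^2c^2/2}$. Consequently the potential
$$\Phi=\sum_{\alpha\in\mathcal A}e^{-\Lambda^2V^\alpha/2}\cosh(\Lambda M^\alpha)$$
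increases by at most $\langle b,\tilde r\rangle\le0$ in each round. It starts at $|\mathcal A|$. Since $V^\alpha\le1$, at all times
$$\Lambda|M^\alpha|\le\Lambda^2/2+\log(2|\mathcal A|)=\Lambda^2.$$

The final value of $M^\alpha$ for the pair $(i,e)$ is $h_i(e)$, which proves the first claim. It follows that clipping is never active. The final value for a chain is therefore $N^{-1/2}\Lambda^{1-2q}\sum_i\prod_kh_i(e_k)$, which proves the second claim. ∎

**Lemma A.2 (Removing repeated indices).** *Let $y$ be a real vector and $d\ge2$ an even integer. Put $H=\sum_ky_k$, and let $E_d(y)$ be the sum of $y_{k_1}\cdots y_{k_d}$ over ordered tuples of distinct indices. Then*
$$H^d\le2E_d(y)+(2d\|y\|_2)^d.$$

*Proof.* Write $P_l=\sum_ky_k^l$. The classical expansion in power sums is
$$E_d(y)=\sum_{\tau}\mathrm{sgn}(\tau)\prod_{\text{cycles }o\text{ of }\tau}P_{|o|},$$
where $\tau$ ranges over the permutations of $[d]$. We have $P_1=H$ and $|P_l|\le\|y\|_2^l$ for $l\ge2$. At most $d^l$ permutations move exactly $l$ points, and none moves exactly one. With $\rho=\max(|H|,2d\|y\|_2)$, it follows that
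$$|E_d(y)-H^d|\le\sum_{l=2}^d(d\|y\|_2)^l|H|^{d-l}\le\rho^d/2.$$
As $d$ is even, $\rho^d\le H^d+(2d\|y\|_2)^d$. Rearranging gives the claim. ∎

### A.4 Proof of Theorem 1

The maximal dyadic subintervals of an interval of length $L$ partition it, with at most two of each length. The square roots of their lengths sum to at most $2\sqrt L/(1-2^{-1/2})\le7\sqrt L$.

Apply this decomposition to each piece of $\pi$. By the Cauchy–Schwarz inequality, the resulting atoms $e_1\prec e_2\prec\cdots$ satisfy
$$\sum_k|e_k|=|W|,\qquad\sum_k\sqrt{|e_k|}\le7\sqrt{s|W|}.$$

Put $y_{i,k}=\sqrt{|e_k|}\,h_i(e_k)$ and $H_i=\sum_ky_{i,k}$. Since $\tilde r\ge r$, we have $H_i\ge R_i(\pi)$, and hence $R_i(\pi)_+^{2q}\le H_i^{2q}$. The first part of Lemma A.1 gives $\|y_i\|_2^2\le\Lambda^2|W|$.

Any $2q$ distinct atoms of this decomposition form a chain once sorted. The second part of Lemma A.1 therefore gives
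$$\sum_iE_{2q}(y_i)\le\Big(\sum_k\sqrt{|e_k|}\Big)^{2q}\Lambda^{2q}\sqrt N\le(49s\Lambda^2|W|)^q\sqrt N.$$
Applying Lemma A.2 with $d=2q$ and summing over $i$ completes the proof. ∎

### A.5 Proof of Corollary 1

By Hölder's inequality,
$$\sum_iR_i(\pi_{z(i)})\le N^{1-1/(2q)}\Big\{\sum_{g=1}^G\sum_{i=1}^NR_i(\pi_g)_+^{2q}\Big\}^{1/(2q)}.$$
The first claim follows from Theorem 1, subadditivity of the root, and $7\sqrt2<10$.

Now let $q=1$. On a rectangle $C_a\times W_a$ whose path has $s_a$ pieces, Theorem 1 bounds the regret by
$$\Lambda\sqrt{|C_a||W_a|}\,\sqrt{16N+98s_a\sqrt N}.$$
Sum over $a$, and use the Cauchy–Schwarz inequality with $\sum_a|C_a||W_a|=NT$. ∎

### A.6 Proof of Proposition 1

There are at most $K=G^N(nT)^{Gs}$ benchmarks. Exponential weights over $K$ alternatives has regret at most $\sqrt{(NT/2)\log K}$ in $NT$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This is the upper bound.

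For the lower bound, give expert 1 independent fair Bernoulli losses, and give all other experts the complementary losses. Every learner has expected loss $NT/2$. On any fixed set of $L$ rounds, Khintchine's inequality shows that the better of experts 1 and 2 has expected loss at most $L/2-\sqrt{L/8}$.

Choosing the better expert for each task uses two clusters and yields regret at least $N\sqrt{T/8}$. Alternatively, fix $G$ clusters of size at least $N/(2G)$ and $s$ intervals of length at least $T/(2s)$. Choosing the better expert on each of the $Gs$ rectangles yields at least $\sqrt{GsNT/32}$. The larger of the two bounds is at least $\frac18\sqrt{NT(N+Gs)}$. ∎

### A.7 Proof of Theorem 2

Corollary 1 bounds the exponent by $\max\{\gamma/q,\ \sigma+(\gamma-1/2)/q\}$, which is the $q$th term in (2). Together with Proposition 1, this proves (a).

To verify Table 2, note that the $q$th term equals $\gamma/q$ for $q\le1/(2\sigma)$, and $\sigma+(\gamma-1/2)/q$ for $q\ge1/(2\sigma)$. If $\gamma<1/2$, it is non-increasing in the first range and increasing in the second. If $\gamma\ge1/2$, it is always at least $\sigma$ and tends to $\sigma$.

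Parts (b) and (c) follow from three lemmas. Call an array *$\theta$-heavy* if
$$\|X\|_\infty\le\log N\qquad\text{and}\qquad\mathrm{val}(X)\ge N\sqrt{sN^\theta}.$$

**Lemma A.3.** *Suppose that $\zeta\ge0$ is attainable and $\theta>\zeta$. Then some randomised polynomial-time test rejects with probability $o(1)$ under $\mathbb Q$, and with probability $1-o(1)$ uniformly over $\theta$-heavy arrays.*

**Lemma A.4.** *Let $\theta<\sigma+\min(\gamma-1/2,0)$. For some parameters allowed in Assumption 1, there is a randomised polynomial-time map $B\mapsto X$ with two properties. Under the null, $X\sim\mathbb Q$. Under the planted law, $X$ is $\theta$-heavy with probability bounded away from zero for large $N$.*

**Lemma A.5.** *If $\theta<\beta$, then $X\sim\mathbb P_\beta$ is $\theta$-heavy with probability $1-o(1)$.*

Indeed, suppose that an exponent $\zeta\ge0$ below the threshold in (b) is attainable. Choose $\theta$ strictly between them. Composing the map of Lemma A.4 with the test of Lemma A.3 contradicts Assumption 1. For (c), choose $\zeta<\theta<\beta<\xi$ and use Lemma A.5.

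We will twice use an elementary fact. If $G\ge2$ and $a_1,\dots,a_G$ are independent, symmetric and integrable, then
$$\mathbb E\max_ga_g\ge\tfrac12\,\mathbb E\max_g|a_g|.\tag{4}$$
To see this, condition on the magnitudes. With probability $1/2$, the variable of largest magnitude has a positive sign. Otherwise, bound the maximum below by another variable, whose conditional mean is zero.

#### A.7.1 Proof of Lemma A.3

*Step 1: Constructing the losses.* Put $L=\lfloor T/s\rfloor\ge T/(2s)$. For each entry $X_{i,u,j}$, draw independent standard normals $\eta_1,\dots,\eta_L$ with average $\bar\eta$, and set
$$Y_l=X_{i,u,j}/\sqrt L+\eta_l-\bar\eta.$$
Then $\sum_lY_l=\sqrt L\,X_{i,u,j}$. If $X_{i,u,j}$ is standard normal, the $Y_l$ are independent standard normals.

At date $(u-1)L+l$ of task $i$, give expert $j$ the loss
$$\tfrac12-\tfrac12\,\mathrm{clip}\{Y_l/(3\log N)\}.$$
All losses after date $sL$ equal $1/2$.

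Present the rounds in any fixed admissible order to $(NT)^2$ independent copies of the learner. Let $\Gamma$ be the average, over these copies, of $\sum_{i,t}(1/2-\langle w_{i,t},\ell_{i,t}\rangle)$. The test rejects when $\Gamma>N\sqrt T$.

*Step 2: The null.* Under $\mathbb Q$, the losses are independent with mean $1/2$. Thus $\Gamma$ is a sum of $NT$ martingale differences bounded by $1/2$. By Chebyshev's inequality, the rejection probability is at most $1/(4N)$.

*Step 3: Heavy arrays.* With probability $1-o(1)$, all of the polynomially many $\eta$ variables are at most $\log N$ in absolute value. Then no clipping occurs. A maximiser in $\mathrm{val}(X)$ defines a benchmark whose loss is below $NT/2$ by
$$\frac{\sqrt L\,\mathrm{val}(X)}{6\log N}\ge\frac{N\sqrt{TN^\theta}}{9\log N}.$$
Since $\theta>\zeta\ge0$, the regret guarantee gives $\mathbb E(\Gamma\mid\ell)\ge2N\sqrt T$ for large $N$. Averaging the copies ensures $\mathrm{Var}(\Gamma\mid\ell)\le1/4$. Hence the test rejects with probability $1-o(1)$. ∎

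#### A.7.2 Proof of Lemma A.4

*Step 1: The map.* Choose $\epsilon\in(0,1/2)$ such that $\theta<\sigma+\min(\gamma-1/2-\epsilon,0)$. Set
$$k=\big\lfloor\min\{N^{1/2-\epsilon},N/(4G)\}\big\rfloor,\qquad N'=Gsm,\qquad k'=Gs.$$
We have $N'=N^{\sigma+\nu+o(1)}$ and $k'=N^{\sigma+\gamma+o(1)}$. Since $\nu>2\gamma+\sigma$, these parameters are allowed in Assumption 1, possibly with a smaller slack.

Index the columns of $B$ by $(g,u,p)\in[G]\times[s]\times[m]$. Obtain $Z$ by multiplying each entry of $B$ by the absolute value of an independent standard normal. Unplanted entries become standard normal. Planted entries become half-normal, with mean $\mu=\sqrt{2/\pi}$ and variance less than one.

Let $d$ be the largest power of two not exceeding $N/(4Gk)$. Let $U$ be the orthogonal $N\times N$ matrix with $\lfloor N/d\rfloor$ diagonal Hadamard blocks, whose entries are $\pm d^{-1/2}$, and the identity on the remaining coordinates. The blocks cover at least $N/2$ coordinates.

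Independently for each $g$, draw a uniform permutation matrix $\Pi_g$ and a uniform diagonal sign matrix $\Sigma_g$. Put $O_g=\Sigma_gU\Pi_g$, and define
$$X_{\cdot,u,(g,p)}=O_gZ_{\cdot,(g,u,p)}.$$
Under the null, orthogonal invariance gives $X\sim\mathbb Q$.

For the rest of the proof, consider the planted law. Let $\mathcal K$ be the planted row set and $a_g=O_g\mathbf 1_{\mathcal K}$, so that $\|a_g\|_2^2=k$. The vectors $a_g$ are independent, and their coordinates are symmetric. Let $\mathcal F$ be generated by the planted rows, the planted columns and the matrices $\Pi_g,\Sigma_g$.

*Step 2: Bounded entries.* Let $\chi$ be the number of planted rows that $\Pi_g$ sends to a given block. Its mean is $\lambda=dk/N$, and $1/(8G)<\lambda\le1/(4G)$. For every integer $l\ge1$,
$$\mathbb P(\chi\ge l)\le\binom dl(k/N)^l\le1/l!.$$
A union bound shows that all $|a_{g,i}|\le\frac12\log N$ with probability $1-o(1)$.

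Given $\mathcal F$, each entry of $X$ has mean zero or $\mu a_{g,i}$, and is distributed as a 1-Lipschitz function of independent standard normals. Gaussian concentration and another union bound give $\|X\|_\infty\le\log N$ with probability $1-o(1)$.

*Step 3: The clusters.* Since $\mathbf 1\{\chi=1\}\ge\chi-\chi(\chi-1)$,
$$\mathbb P(\chi=1)\ge\lambda-\lambda^2\ge1/(16G).$$
When $\chi=1$, every coordinate of $a_g$ in the block has magnitude $d^{-1/2}$. For a coordinate $i$ in a block, independence over $g$ therefore gives
$$\mathbb P\big(\max_g|a_{g,i}|\ge d^{-1/2}\big)\ge1-e^{-1/16}.$$
Applying (4) to every coordinate,
$$\mathbb E\sum_i\max_ga_{g,i}\ge cN/\sqrt d\ge c\sqrt{NGk}.\tag{5}$$
Let $z(i)$ be the first maximiser of $a_{g,i}$ over $g$, and put $C_g=\{i:z(i)=g\}$.

*Step 4: The paths.* For each $(g,u)$, select the first planted column among the $m$ columns $(g,u,\cdot)$. If none is planted, select the first column. The latter event has probability at most $(1-1/m)^m\le e^{-1}$.

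Let $s_g$ count the indices $u$ for which a planted column is selected. The $s_g$ have a common mean of at least $s/2$, and are independent of $(a_g)_g$.

Let $\Psi\le\mathrm{val}(X)$ be the sum obtained from $z$ and the selected columns. Then
$$\mathbb E(\Psi\mid\mathcal F)=\mu\sum_gs_g\sum_{i\in C_g}a_{g,i}.$$
By (5), $\mathbb E\Psi\ge cs\sqrt{NGk}$. By the Cauchy–Schwarz inequality,
$$|\mathbb E(\Psi\mid\mathcal F)|\le s\sum_g\sqrt{|C_g|k}\le s\sqrt{NGk}.$$
Given $\mathcal F$, the entries of $Z$ are independent with variance at most one. The selected column for $(g,u)$ enters $\Psi$ through its inner product with $O_g^\top\mathbf 1_{C_g}$. Hence $\mathrm{Var}(\Psi\mid\mathcal F)\le s\sum_g|C_g|=sN$, and so $\mathbb E\Psi^2\le2s^2NGk$.

The Cauchy–Schwarz inequality now gives
$$\mathbb P(\Psi\ge\mathbb E\Psi/2)\ge\frac{(\mathbb E\Psi)^2}{4\mathbb E\Psi^2}\ge c.$$
On this event, $\mathrm{val}(X)\ge cN\sqrt s\,\sqrt{sGk/N}$. Finally,
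$$sGk/N=N^{\sigma+\min(\gamma-1/2-\epsilon,\,0)+o(1)}\gg N^\theta.$$
Together with Step 2, this proves the lemma. ∎

#### A.7.3 Proof of Lemma A.5

Let $A_{i,g}$ be the component of the $(i,g)$ slice along $v_g$. These variables are independent with density (3). Selecting the supports of the $v_g$ gives
$$\mathrm{val}(X)\ge\sqrt s\sum_i\max_gA_{i,g}.$$

Since $x>1$, we have $\mathbb P(|A_{i,g}|\ge x)\ge1/(2G)$. Thus (4) gives $\mathbb E\max_gA_{i,g}\ge cx$. Since $q\ge2$, moment matching gives $\mathbb EA_{i,g}^2=1$, so each maximum has variance at most $G$. As $G=o(N)$, Chebyshev's inequality yields $\mathrm{val}(X)\ge cN\sqrt{sN^\beta}$ with probability $1-o(1)$.

Each slice can be written as $\eta+(A_{i,g}-\langle\eta,v_g\rangle)v_g$, with $\eta$ a standard normal vector. With probability $1-o(1)$, all the normal entries and projections involved are at most $\frac14\log N$ in absolute value, and all $|A_{i,g}|\le x+\frac14\log N$. Because $x\le\sqrt s$, this implies
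$$\|X\|_\infty\le1+\tfrac34\log N\le\log N$$
for large $N$. ∎

### A.8 Proof of Proposition 2

Put $\lambda_k=\int A\,\mathrm{He}_k/\sqrt{k!}$. By construction, $\lambda_k=0$ for $1\le k<2q$. For $k\ge2q$, the Cauchy–Schwarz inequality gives
$$|\lambda_k|\le\frac{x^k}{G\sqrt{k!}}+\Big(\int\frac{\psi^2}{\varphi}\Big)^{1/2}\le\frac{Cx^k}{G}.\tag{6}$$

Let $(\mathsf H_\omega)$ be the orthonormal multivariate Hermite basis under $\mathbb Q$. By Parseval's identity, it suffices to prove
$$\sum_{|\omega|\le D}(\mathbb E_{\mathbb P_\beta}\mathsf H_\omega)^2=1+o(1).\tag{7}$$

For one slice with direction $v$, the Hermite generating function gives $\mathbb E_v\mathsf H_\omega=\lambda_k\sqrt{k!/\omega!}\,v^\omega$, where $k=|\omega|$. By the multinomial theorem,
$$\sum_{|\omega|=k}\mathbb E_v\mathsf H_\omega\;\mathbb E_{v'}\mathsf H_\omega=\lambda_k^2\langle v,v'\rangle^k.$$

Let $F(y)$ consist of the terms of degree at most $D$ in the power series
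$$\Big\{1+\sum_{k\ge2q}\lambda_k^2(y/s)^k\Big\}^N.$$
For independent directions $v,v'$, the overlap $\Omega=s\langle v,v'\rangle$ is binomial with parameters $s$ and $1/m$. The $G$ groups are independent. Allowing degree $D$ separately in each group therefore bounds the left side of (7) by $\{\mathbb EF(\Omega)\}^G$.

We have $x^2D/s\le N^{(\xi+\beta)/2-\sigma}\to0$. By (6),
$$F(D)\le\exp\{CNG^{-2}(x^2D/s)^{2q}\}\to1,$$
because $(\xi+\beta)/2<\sigma-(1/2-\gamma)/q$.

The polynomial $F$ has non-negative coefficients and satisfies $F(0)=1$. For large $N$ and all $y\ge1$, it follows that
$$F(y)\le F(D)\max\{1,(y/D)^D\}\le2e^y.$$
Since $\mathbb P(\Omega=y)\le(s/m)^y$, we obtain $\mathbb EF(\Omega)\le1+Cs/m$. As $Gs/m\to0$, this proves (7). ∎

## References

Abernethy, J., Bartlett, P. and Rakhlin, A. (2007) Multitask learning with expert advice. In *COLT*.

Assos, A., Brahmbhatt, A. and Hazan, E. (2026) Tracking a small set of experts in online convex optimization. arXiv:2610.20416.

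Awasthi, P., Charikar, M., Lai, K. A. and Risteski, A. (2015) Label optimal regret bounds for online local learning. In *COLT*.

Balakrishnan, S., Du, S. S., Li, J. and Singh, A. (2017) Computationally efficient robust sparse estimation in high dimensions. In *COLT*.

Bousquet, O. and Warmuth, M. K. (2002) Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, **3**, 363–396.

Brennan, M. and Bresler, G. (2020) Reducibility and statistical-computational gaps from secret leakage. In *COLT*.

Brennan, M., Bresler, G. and Huleihel, W. (2018) Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*.

Cesa-Bianchi, N. and Lugosi, G. (2006) *Prediction, Learning, and Games*. Cambridge University Press.

Christiano, P. (2014) Online local learning via semidefinite programming. In *STOC*.

Daniely, A., Gonen, A. and Shalev-Shwartz, S. (2015) Strongly adaptive online learning. In *ICML*.

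Diakonikolas, I., Kane, D. M., Karmalkar, S., Pensia, A. and Pittas, T. (2022) List-decodable sparse mean estimation via difference-of-pairs filtering. In *NeurIPS*.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2018) List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In *STOC*.

Hazan, E., Kale, S. and Shalev-Shwartz, S. (2012) Near-optimal algorithms for online matrix prediction. In *COLT*.

Herbster, M., Pasteris, S. and Tse, L. (2020) Online multitask learning with long-term memory. In *NeurIPS*.

Herbster, M. and Warmuth, M. K. (1998) Tracking the best expert. *Machine Learning*, **32**, 151–178.

Koolen, W. M., Adamskiy, D. and Warmuth, M. K. (2012) Putting Bayes to sleep. In *NIPS*.

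Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019) Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Lee, D., Noarov, G., Pai, M. and Roth, A. (2022) Online minimax multiobjective optimization: multicalibeating and other applications. In *NeurIPS*.

Orabona, F. and Pál, D. (2016) Coin betting and parameter-free online learning. In *NIPS*.

Robinson, J. and Herbster, M. (2021) Improved regret bounds for tracking experts with memory. In *NeurIPS*.

Vovk, V., Takemura, A. and Shafer, G. (2005) Defensive forecasting. In *AISTATS*.

Zheng, K., Luo, H., Diakonikolas, I. and Wang, L. (2019) Equipping experts/bandits with long-term memory. In *NeurIPS*.
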